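\documentclass[reprint,amsfonts,amssymb,amsmath,pra,twocolumn,nofootinbib]{revtex4-1}
\usepackage{physics,amsthm,bm,dsfont,thm-restate}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{crllr}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\mcm}{\mathcal{M}}
\newcommand{\mcw}{\mathcal{W}}
\newcommand{\mco}{\mathcal{O}}
\newcommand{\mbe}{\mathbb{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Var}{{\rm Var}}

\begin{document}
\title{Real classical shadows at optimal depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Real classical shadows estimate real-valued observables from as few as half the copies needed by unitary Clifford shadows. They rely on a global orthogonal design, which takes linear depth on a line of $n$ qubits, and West, Mele, Larocca and Cerezo asked whether logarithmic depth could suffice. We show that it does. Nearest-neighbour real Clifford circuits of depth $\mco(\log(n/\epsilon))$, without ancillas, give at most $1+\epsilon$ times the variance of the global protocol for every state and every real observable $A$, with bias at most $\epsilon\|A\|_2$. The bias vanishes if a few qubits are occasionally read out in the $Y$ basis, or if long-range real gates are available. We prove that both protocols on the line have optimal depth in $n$ and $\epsilon$. Finally, for local real shadows we find an exact formula for the variance. It lowers the known bound for observables on $k$ qubits from $3^k\|A\|_\infty^2$ to the sharp value $2^k\|A\|_\infty^2$, and gives $2.62^k\|A\|_\infty^2$ for sums of arbitrarily many terms of weight $k$.
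\end{abstract}

\maketitle

\section{Introduction}

A classical shadows protocol measures copies of a state $\rho$ in random bases and turns each outcome into an estimate $\hat a$ of $\Tr[\rho A]$, for any observable $A$ chosen afterwards~\cite{hkp}. Predicting $M$ observables to accuracy $\eta$ takes
\begin{equation}
\mco\left(\eta^{-2}\log M\,\max_i\Var[\hat a_i]\right)
\end{equation}
copies. The two main costs of a protocol are therefore its variance and the depth of its measurement circuits.

West, Mele, Larocca and Cerezo~\cite{real} showed that real Clifford gates lower the variance for real-valued observables (see also Ref.~\cite{liang}). With a global real Clifford, the leading term drops from $\|A\|_2^2$ to $\frac12\|A\|_2^2$ for traceless $A$. With single-qubit real Cliffords, they bound the variance by $3^k\|A\|_\infty^2$ for observables on $k$ qubits built from $I$, $X$ and $Z$. The theory has since been extended to noisy circuits~\cite{noise} and to general group representations~\cite{groups}.

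Reference~\cite{real} left open whether the global protocol can be run in logarithmic depth. For unitary shadows much is known about this question. Following work on shallow shadows~\cite{bertoni,akhtar}, Schuster, Haferkamp and Huang~\cite{shh} used relative-error designs to obtain a logarithmic-depth protocol whose errors are controlled by the trace norm of $A$. Cho, Oh and Kim~\cite{cok}, in the work closest to ours, proved that the unbiased estimator for two layers of Clifford blocks has variance $\mco(\|A\|_2^2)$. The constant in their bound exceeds $8$ in the form quoted in Ref.~\cite{ck}. Yang and Zhu~\cite{yz} obtain $3\|A\|_2^2$ in logarithmic depth with all-to-all gates (see also Ref.~\cite{zhang}). These bounds do not retain the advantage of real shadows.

The route through designs is closed in the real case. On a line, orthogonal designs need linear depth~\cite{shh,glue,nogo}, as do relative-error orthogonal state designs with locally independent gates~\cite{glue}. Additive-error state designs and anticoncentration do appear in logarithmic depth~\cite{glue,magni}. They give no control of the variance, because inverting the measurement channel amplifies errors exponentially in $n$.

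In this work we show that the global real variance is nevertheless attained in depth $\mco(\log(n/\epsilon))$, up to a factor $1+\epsilon$, for each state and each real observable (Theorem~\ref{thm:main}). We then prove matching lower bounds on the depth (Theorem~\ref{thm:lower}). We also sharpen the local bound of Ref.~\cite{real} from $3^k$ to $2^k$, with no change to the protocol or its estimator.

\section{Background}

We consider $n$ qubits and write $d=2^n$. An observable $A$ is \textit{real} if $A=A^\T$ in the computational basis, and $A_0=A-\Tr[A]\id/d$ is its traceless part. A Pauli string is \textit{even} or \textit{odd} according to its number of $Y$ factors. The even strings span the real observables.

In each shot one applies a random unitary $U$ and measures in a basis $\{\ket w\}$, which may also be drawn at random. The \textit{snapshot} $\psi=U^\dagger\ketbra{w}U$ defines the measurement channel and the estimator
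\begin{equation}\label{eq:est}
\mcm(B)=\mbe_U\sum_w\Tr[B\psi]\,\psi,\quad \hat a=\Tr[\mcm^{-1}(A)\psi].
\end{equation}
Here $\mcm^{-1}$ is the pseudo-inverse, and $\mbe_U$ includes the choice of basis. The estimator is unbiased on the image of $\mcm$, called the \textit{visible space}.

For a uniformly random real Clifford $U$, a real basis and a real observable, the variance is~\cite{real}
\begin{equation}\label{eq:vo}
V_{\rm O}=\frac{d+2}{d+4}\left(\frac{\|A_0\|_2^2}{2}+2\Tr[\rho A_0^2]\right)-\Tr[\rho A_0]^2 .
\end{equation}
For a uniformly random unitary Clifford and any observable, it is~\cite{hkp}
\begin{equation}\label{eq:vu}
V_{\rm U}=\frac{d+1}{d+2}\left(\|A_0\|_2^2+2\Tr[\rho A_0^2]\right)-\Tr[\rho A_0]^2 .
\end{equation}
Since $\Tr[\rho A_0]^2\le\Tr[\rho A_0^2]\le\|A_0\|_2^2$, we have
\begin{equation}\label{eq:range}
\tfrac13\|A_0\|_2^2\le V_{\rm O}\le\tfrac52\|A_0\|_2^2,\qquad V_{\rm U}\ge\tfrac34\|A_0\|_2^2 .
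\end{equation}

The \textit{depth} of a protocol counts layers of disjoint one- and two-qubit gates, including those that rotate the measurement basis to the computational one. We never use ancillas. All implied constants are absolute.

\section{Results}

Our protocol applies real Cliffords to small blocks and joins the blocks through the measurement basis. Fix $0<\epsilon\le1/2$ and a large absolute constant $K$, and set
\begin{equation}
\ell=\lceil\log_2(Kn/\epsilon)\rceil,\qquad q=2^\ell .
\end{equation}
If $n<16\ell$ we run the global protocol, which has depth at most $5n$ (Lemma~\ref{lem:cl}). Otherwise we cut the line into $m\ge2$ blocks of between $8\ell$ and $16\ell$ qubits. Our small parameter is
\begin{equation}
\delta=m/q\le\epsilon/K .
\end{equation}

We take $U=U_1\otimes\cdots\otimes U_m$, with independent, uniformly random real Cliffords on the blocks. For each $j<m$, the last $\ell$ qubits of block $j$ are paired with the first $\ell$ qubits of block $j+1$. We call these $\ell$ pairs a \textit{bond}. The real basis $\mcw$ measures each pair in the Bell basis and each unpaired qubit in the $Z$ basis. The basis $\mcw_Y$ is the same, except that one unpaired qubit per block is measured in the $Y$ basis.

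The use of logarithmic blocks comes from Ref.~\cite{shh}, and the use of $Y$ measurements to enlarge the visible space comes from Ref.~\cite{real}. The snapshots are random stabilizer tensor network states, related to those in Refs.~\cite{nw,magni}.

We first describe the channel. All proofs are in the appendices. For a Pauli string $P$, let $S$ be the set of blocks on which $P$ is the identity, and let $d_S$ be their joint dimension. The other blocks form $u$ maximal \textit{runs} of consecutive blocks. Let $c\le2|S|$ be the number of bonds with exactly one end in $S$.

\begin{restatable}{prop}{channel}\label{prop:channel}
For both bases, $\mcm(P)=\mu_PP$. For $\mcw$, we have $\mu_P=0$ if $P$ is odd on some run, and otherwise
\begin{equation*}
\mu_P=(1+\mco(\delta))\,2^uq^{-c}\,d_S/d .
\end{equation*}
For $\mcw_Y$, every $P$ has $\mu_P=(1+\mco(\delta))\,q^{-c}d_S/d$.
\end{restatable}

With $\mcw$, an even string that touches every block has $\mu_P\approx2/d$, as in the global protocol. Other even strings behave differently, and for $m\ge3$ the string $Y_1Y_n$ is invisible. Our main result shows that these exceptions cost very little.

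\begin{restatable}{thm}{main}\label{thm:main}
Each protocol below has depth $\mco(\min\{n,\log(n/\epsilon)\})$. For every state $\rho$ and every real observable $A$, its estimator~\eqref{eq:est} satisfies
\begin{equation*}
\Var[\hat a]\le(1+\epsilon)\,V_{\rm O}.
\end{equation*}
\begin{enumerate}
\item[(a)] Measure in $\mcw$. This uses real gates on a line, and $|\mbe[\hat a]-\Tr[\rho A]|\le\epsilon\|A_0\|_2$.
\item[(b)] Measure in $\mcw_Y$ with probability $1/q$, and otherwise in $\mcw$. This runs on a line and is unbiased.
\item[(c)] Put the blocks in a uniformly random order before forming the bonds of $\mcw$. This uses real gates, some of them long-range, and is unbiased.
\end{enumerate}
\end{restatable}

The proof replaces the design property by a different notion of closeness. We expand the third moment of the snapshots in products of pairings, one pairing per block, and show that the coefficients are close in $\ell_1$ to those of a global real Clifford. If all single-block partial traces of $A$ vanish, each product of pairings contributes at most $\|A\|_2^2$, so this closeness is enough. Every other component of $A$ acts as the identity on some block. Its operator norm is then much smaller than its $2$-norm, and it has little effect on either the bias or the variance.

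The same argument gives a shallow version of the observation in Ref.~\cite{real} that real evolution and a complex basis can imitate unitary shadows.

\begin{restatable}{crllr}{unitary}\label{cor:unitary}
Let $n\ge16\ell$ and always measure in $\mcw_Y$. For every state and every observable, real or not, $\hat a$ is unbiased and $\Var[\hat a]\le(1+\epsilon)V_{\rm U}$.
\end{restatable}

Thus the constant-factor guarantee of Ref.~\cite{cok} can be improved to a factor $1+\epsilon$, for each state and observable, while staying in logarithmic depth on a line.

We next show that the depth cannot be reduced. A \textit{depth-$T$ protocol on a line} draws a nearest-neighbour circuit $U$ of depth $T$ from any distribution and measures in the computational basis. It then outputs any real function $\hat a$ of $A$, $U$ and the outcome. The gates need not be Clifford or independent.

\begin{restatable}{thm}{lowerb}\label{thm:lower}
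Let $0<\epsilon\le1/2$. Suppose that a depth-$T$ protocol on a line has variance at most $(1+\epsilon)V_{\rm O}$ and bias at most $\epsilon\|A_0\|_2$, for all states and all real $A$. Then:
\begin{enumerate}
\item[(i)] $n=\mco((T+1)4^T)$;
\item[(ii)] if all gates are real, $T\ge\min\{n/2,\log_2(1/\epsilon)\}-1$;
\item[(iii)] if the protocol is unbiased for real observables, $T\ge\frac14\min\{n,\log_2(1/\epsilon)\}-1$.
\end{enumerate}
\end{restatable}

The optimal depth for the guarantees in (a) and in (b) is therefore $\Theta(\min\{n,\log(n/\epsilon)\})$. The proof of (ii) also shows that an unbiased protocol with real gates on a line needs depth at least $n/2-1$. So in logarithmic depth one can have any two of real gates, nearest-neighbour gates and zero bias, but not all three.

We now turn to the local protocol of Ref.~\cite{real}, which measures each qubit in the $X$ or $Z$ basis with equal probability. Its visible space is spanned by $\{I,X,Z\}^{\otimes n}$, and we call observables in this space \textit{locally real}. For a set $J$ of qubits, define
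\begin{equation}
\Delta_j(B)=\tfrac12(X_jBX_j-Z_jBZ_j),\qquad\Delta_J=\prod_{j\in J}\Delta_j .
\end{equation}

\begin{restatable}{prop}{sos}\label{prop:sos}
For local real shadows and a locally real observable $A$,
\begin{equation*}
\mbe[\hat a^2]=\sum_{J\subseteq\{1,\dots,n\}}\Tr[\rho\,\Delta_J(A)^2].
\end{equation*}
\end{restatable}

The term $J=\varnothing$ is the second moment of a direct measurement of $A$. The remaining terms give the exact cost of randomizing. Each $\Delta_J$ is a contraction in operator norm, which leads to the following bound.

\begin{restatable}{crllr}{local}\label{cor:local}
If a locally real observable $A$ acts on $k$ qubits, local real shadows have $\Var[\hat a]\le2^k\|A\|_\infty^2$. Equality is attained for every $k\ge1$.
\end{restatable}

Reference~\cite{real} proves $2^k$ for a single Pauli string and $3^k$ in general. We can also beat $3^k$ for sums of weight-$k$ terms whose total support is unbounded. Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^2<2.62$.

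\begin{restatable}{crllr}{ham}\label{cor:ham}
If $A$ is any real linear combination of weight-$k$ strings in $\{I,X,Z\}^{\otimes n}$, local real shadows have $\Var[\hat a]\le\varphi^{2k}\|A\|_\infty^2$.
\end{restatable}

\section{Discussion}

The advantage of global real shadows survives an exponential reduction in depth, although the orthogonal designs behind it do not. With real gates on a line, the no-go theorems leave behind only a bias of $2^{-\Theta(T)}\|A_0\|_2$, and occasional $Y$ measurements remove it. For local real shadows, the worst observable on $k$ qubits costs no more than a Pauli string.

Classical post-processing is efficient in an important case. A simpler estimator, given in Appendix~\ref{app:proofs}, has the guarantees of Theorem~\ref{thm:main}(a) and can be evaluated in polynomial time for matrix product operators. We do not give such an algorithm for arbitrary stabilizer targets, and we have not optimized the block sizes.

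Our lower bounds concern single-shot estimators on a line without ancillas. The optimal depth in other geometries remains open, as does the best base, between $2$ and $\varphi^2$, in Corollary~\ref{cor:ham}.

\onecolumngrid
\appendix

\section{Preliminaries}

Let $\mathfrak B$ be the set of the $15$ pairings of six indices. For $\sigma\in\mathfrak B$, define an operator $F_x(\sigma)$ on $(\mathbb C^x)^{\otimes3}$ by setting $\bra{i_1i_2i_3}F_x(\sigma)\ket{i_4i_5i_6}=1$ if all paired indices agree, and $0$ otherwise. Six pairings give the permutation operators, and we denote this subset by $\mathfrak S$. Under the natural identification, $F_{xy}(\sigma)=F_x(\sigma)\otimes F_y(\sigma)$.

We use two published facts. For $x=2^b$, the average of $V^{\otimes3}(\cdot)V^{\T\otimes3}$ over the $b$-qubit real Clifford group equals its Haar average over ${\rm O}(x)$~\cite{nrs,rrb}. The latter is the Hilbert--Schmidt orthogonal projection onto the span of the $F_x(\sigma)$~\cite{cs}.

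The normalized Gram matrix of the pairings is
\begin{equation}
G_x(\sigma,\tau)=x^{-3}\Tr[F_x(\sigma)^\T F_x(\tau)]=x^{L(\sigma,\tau)-3},
\end{equation}
where $L$ counts the cycles in the union of $\sigma$ and $\tau$. Its diagonal entries are $1$, and its other entries lie in $(0,1/x]$. In the operator norm induced by $\ell_1$, the Neumann series gives
\begin{equation}\label{eq:gram}
\|G_x-\id\|_{1\to1}\le14/x,\qquad\|G_x^{-1}-\id\|_{1\to1}\le28/x\qquad(x\ge28).
\end{equation}

We also need two elementary properties of real Cliffords. The second is the usual pipelined Gaussian elimination (cf.\ Ref.~\cite{kms}), which we include to check that real gates suffice.

\begin{lemma}\label{lem:cl}
Up to signs, the real Clifford group on $b$ qubits has three orbits on Pauli strings: the identity, the other even strings, and the odd strings. Each of its elements has a nearest-neighbour real Clifford circuit of depth at most $5b$.
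\end{lemma}

\begin{proof}
Orthogonal conjugation preserves symmetry and antisymmetry, and hence parity. The Hadamard gate exchanges $X$ and $Z$, the CNOT gate maps $ZZ$ to $IZ$, and the CZ gate maps $YY$ to $XX$ and $YZ$ to $YI$. Together with swaps, these reduce any non-identity string to $Z_1$ or $Y_1$. This proves the first claim.

Let $V$ be a real Clifford, with $b\ge2$. A staircase of gates on the pairs $(b-1,b),\dots,(1,2)$ maps $VZ_1V^\T$ to $\pm Z_1$, clearing one qubit at a time by the first claim. The image of $VX_1V^\T$ is then even and anticommutes with $Z_1$. A second staircase, on $(b-1,b),\dots,(2,3)$, reduces it to $XI$, $XX$, $XZ$ or $YY$ on the first two qubits, up to sign. We end this staircase by applying $I$, $X$, $Z$ or the matrix product $XZ$, respectively, to qubit $2$, controlled on qubit $1$. This real gate fixes $Z_1$ and produces $\pm X_1$. After absorbing sign corrections $X_1$ and $Z_1$ into it, the remaining Clifford commutes with $X_1$ and $Z_1$. We continue on qubits $2,\dots,b$, and absorb the final one-qubit gate into the last two-qubit gate.

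Number the staircases $s=0,\dots,2b-3$, and run the gate of staircase $s$ on $(i,i+1)$ at time $2s+b-i$. This preserves the order of overlapping gates and implements $V^{-1}$ in depth at most $5b$. Inverting the circuit gives $V$.
\end{proof}

\section{Proof of main results}\label{app:proofs}

Until we reach the local protocol, we assume $n\ge16\ell$. Block $j$ has dimension $d_j\ge q^8$, and its unpaired qubits have dimension $z_j\ge q^6$. Since $K$ is large, $\delta$ is small, and a product of $\mco(m)$ factors $1+\mco(1/q)$ equals $1+\mco(\delta)$.

\channel*

\begin{proof}
We ignore the signs of Pauli strings. Each basis is the joint eigenbasis of a maximal commuting group $\mathcal S$ of strings. An element of $\mathcal S$ consists of an $\ell$-qubit string for each bond, repeated on its two halves, and one of $z_j$ strings on the unpaired qubits of each block $j$. These $z_j$ strings are all even for $\mcw$, and half of them are even for $\mcw_Y$. Dephasing in the basis fixes the strings in $\mathcal S$ and annihilates all others. Hence $\mcm(P)=\mu_PP$ with $\mu_P=\Pr[UPU^\T\in\mathcal S]$.

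By Lemma~\ref{lem:cl}, $UPU^\T$ is uniform among the strings that are the identity on $S$ and, on each other block, are non-identity with the same parity as $P$. In dimension $x$ there are $x(x+1)/2$ even and $x(x-1)/2$ odd strings. The number of candidates is therefore
\begin{equation}\label{eq:cand}
(1+\mco(\delta))\,2^{-(m-|S|)}(d/d_S)^2 .
\end{equation}
We count the candidates in $\mathcal S$. Bonds that touch $S$ must carry the identity. There are $e=m-|S|-u$ other bonds, and counting the qubits outside $S$ gives
\begin{equation}\label{eq:dims}
d/d_S=q^{2e+c}\prod_{j\notin S}z_j .
\end{equation}

For $\mcw$, the parity of a block is the sum of the parities of its bond strings. Moving along a run, the required block parities determine the parity of each bond string. The condition at the last block then holds exactly when $P$ is even on the run. If $P$ is even on every run, each of the $e$ bonds has $q(q\pm1)/2$ choices. Each block outside $S$ then has $z_j$ or $z_j-1$ choices, because at most one choice makes it the identity. The count is $(1+\mco(\delta))(q^2/2)^e\prod_{j\notin S}z_j$.

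For $\mcw_Y$, the $e$ bond strings are unconstrained. Each block outside $S$ then has $z_j/2$ or $z_j/2-1$ choices of the required parity. The count is $(1+\mco(\delta))q^{2e}\prod_{j\notin S}(z_j/2)$.

Dividing these counts by Eq.~\eqref{eq:cand} and using Eq.~\eqref{eq:dims} proves both formulas.
\end{proof}

To treat the variance, define a seminorm on Hermitian operators by
\begin{equation}
\|B\|_\rho^2=\mbe_U\sum_w\Tr[\rho\psi]\Tr[B\psi]^2,\qquad\text{so that}\qquad\mbe[\hat a^2]=\|\mcm^{-1}(A)\|_\rho^2 .
\end{equation}
Fix one of the two bases. Let $\ket{w_0}$ be its element with $q^{-1/2}\sum_i\ket{ii}$ on each bond, $(\ket0+i\ket1)/\sqrt2$ on each qubit measured in $Y$, and $\ket0$ elsewhere. Up to a phase, every basis vector is obtained from $\ket{w_0}$ by $X$ and $Z$ gates, which can be absorbed into $U$. Thus
\begin{equation}\label{eq:third}
\|B\|_\rho^2=d\,\Tr[(\rho\otimes B\otimes B)\,\Omega],\qquad\Omega=\mbe_U\big(U^\T\ketbra{w_0}U\big)^{\otimes3}.
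\end{equation}
For $\bm\sigma\in\mathfrak B^m$, write $F(\bm\sigma)=\bigotimes_jF_{d_j}(\sigma_j)$. Let $\mathfrak A=\mathfrak B$ for $\mcw$ and $\mathfrak A=\mathfrak S$ for $\mcw_Y$. The next lemma rests on the approximate orthogonality of pairings, a standard idea for permutations~\cite{harrow,shh}.

\begin{lemma}\label{lem:moment}
There are coefficients $\xi(\bm\sigma)$ with $\sum_{\bm\sigma}|\xi(\bm\sigma)|=\mco(\delta)$ such that
\begin{equation*}
d^3\Omega=\sum_{\sigma\in\mathfrak A}F_d(\sigma)+\sum_{\bm\sigma\in\mathfrak B^m}\xi(\bm\sigma)F(\bm\sigma).
\end{equation*}
\end{lemma}

\begin{proof}
The operator $\Omega$ is the orthogonal projection of $\ketbra{w_0}^{\otimes3}$ onto the span of the $F(\bm\sigma)$. Write $d^3\Omega=\sum_{\bm\sigma}\gamma(\bm\sigma)F(\bm\sigma)$. Taking inner products with each $F(\bm\tau)$ gives
\begin{equation*}
\Big(\bigotimes_jG_{d_j}\Big)\gamma=v,\qquad v(\bm\tau)=\bra{w_0}^{\otimes3}F(\bm\tau)^\T\ket{w_0}^{\otimes3}.
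\end{equation*}
The number $v(\bm\tau)$ factorizes over bonds and unpaired qubits. The bond between blocks $j$ and $j+1$ contributes $G_q(\tau_j,\tau_{j+1})$, and a qubit in $\ket0$ contributes $1$. A $Y$-basis qubit of block $j$ contributes $1$ if $\tau_j\in\mathfrak S$. Otherwise it contributes $0$, because the squares of its amplitudes sum to zero. Hence
\begin{equation*}
v(\bm\tau)=\prod_{j<m}G_q(\tau_j,\tau_{j+1})\quad\text{for }\bm\tau\in\mathfrak A^m,\qquad v(\bm\tau)=0\quad\text{otherwise}.
\end{equation*}
Let $v_0$ be the indicator of the constant sequences in $\mathfrak A^m$. Then $v\ge v_0$ entrywise, and summing over $\tau_m,\dots,\tau_1$ in turn gives $\|v\|_1\le|\mathfrak A|(1+14/q)^{m-1}$. So $\|v-v_0\|_1=\mco(\delta)$. Equation~\eqref{eq:gram} gives
\begin{equation*}
\|\gamma-v\|_1\le\big((1+28/q)^m-1\big)\|v\|_1=\mco(\delta).
\end{equation*}
Since $F(\sigma,\dots,\sigma)=F_d(\sigma)$, we can take $\xi=\gamma-v_0$.
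\end{proof}

For an operator $B$, let $B_{[S]}$ be the part of its Pauli expansion consisting of the strings that are the identity on exactly the blocks in $S$. The decomposition $B=\sum_SB_{[S]}$ is orthogonal. We have $B_{[S]}=\id_S\otimes B'$, where the partial trace of $B'$ over any one of its blocks is zero. Moreover,
\begin{equation}\label{eq:small}
\|B_{[S]}\|_\infty\le\|B'\|_2=d_S^{-1/2}\|B_{[S]}\|_2\le q^{-4|S|}\|B_{[S]}\|_2 .
\end{equation}

\begin{lemma}\label{lem:norm}
Let $B=B_{[S]}$ be Hermitian and let $\rho$ be a state. For both bases,
\begin{equation}\label{eq:crude}
\|B\|_\rho=\mco\big(\sqrt{d_S}\,\|B\|_2/d\big).
\end{equation}
If $S=\varnothing$, then
\begin{align}
d^2\|B\|_\rho^2&=2\|B\|_2^2+8\Tr[\rho B^2]+\mco(\delta)\|B\|_2^2&&\text{for $\mcw$ and real $B$},\label{eq:fine}\\
d^2\|B\|_\rho^2&=\|B\|_2^2+2\Tr[\rho B^2]+\mco(\delta)\|B\|_2^2&&\text{for $\mcw_Y$}.\label{eq:fineY}
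\end{align}
\end{lemma}

\begin{proof}
We first show that every $\bm\sigma\in\mathfrak B^m$ satisfies
\begin{equation}\label{eq:contract}
\big|\Tr[(\rho\otimes B\otimes B)F(\bm\sigma)]\big|\le d_S\|B\|_2^2 .
\end{equation}
On block $j$, the pairing $\sigma_j$ contracts the row and column indices of the three operators. If $j\in S$, both copies of $B$ are the identity there. The contraction then consists of a path joining the two indices of $\rho$ and at most two closed loops. It traces block $j$ out of $\rho$ and contributes a factor of at most $d_j^2$.

Now let $j\notin S$. If $\sigma_j$ joins the two indices of one copy of $B'$, the whole expression vanishes. If it joins the two indices of $\rho$, it again traces out block $j$. In the nonzero cases we are left with a reduced state $\rho'$ and two copies of $B'$, and every index is shared by two different tensors. Group the indices according to the pair of tensors that share them. The contraction becomes $\sum_{x,y,z}M_{xy}N_{yz}N'_{zx}$, where $M$, $N$ and $N'$ are rearrangements of the entries of $\rho'$, $B'$ and $B'$. By Cauchy--Schwarz, its modulus is at most $\|\rho'\|_2\|B'\|_2^2\le\|B\|_2^2/d_S$. Multiplying by the loop factor, which is at most $d_S^2$, proves Eq.~\eqref{eq:contract}.

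Equations~\eqref{eq:third} and~\eqref{eq:contract} and Lemma~\ref{lem:moment} give Eq.~\eqref{eq:crude}. For $S=\varnothing$, they also show that the terms containing $\xi$ contribute $\mco(\delta)\|B\|_2^2$ to $d^2\|B\|_\rho^2$. It remains to evaluate the terms $F_d(\sigma)$. For real traceless $B$, two pairings give $\Tr[B^2]$, eight give $\Tr[\rho B^2]=\Tr[\rho^\T B^2]$, and five contain a factor $\Tr[B]=0$. For any traceless $B$, one permutation gives $\Tr[B^2]$, two give $\Tr[\rho B^2]$, and three vanish.
\end{proof}

\main*

\begin{proof}
The case $n<16\ell$ follows from Eq.~\eqref{eq:vo} and Lemma~\ref{lem:cl}. Otherwise, that lemma implements the block Cliffords in depth $80\ell$. The Bell measurements on a bond require a real Clifford on $2\ell$ consecutive qubits, of depth at most $10\ell$. In (c) they take constant depth with long-range gates. The $Y$ measurements add one layer.

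\textit{The channel.} In all three protocols $\mcm$ is diagonal in the Pauli basis, and $\mu_P$ is the average over the choice of basis of the values in Proposition~\ref{prop:channel}. Let $P$ be even. If $S=\varnothing$, then $u=1$ and $c=0$ for every ordering of the blocks. Since $1/q\le\delta$,
\begin{equation}\label{eq:mu0}
\mu_P=(2+\mco(\delta))/d .
\end{equation}
If $S\ne\varnothing$, we claim that
\begin{equation}\label{eq:muS}
\mu_P\ge\tfrac12q^{-3|S|}d_S/d,
\end{equation}
except that $\mu_P$ may be zero in (a). Indeed, every nonzero value in Proposition~\ref{prop:channel} is at least $\frac12q^{-2|S|}d_S/d$, which settles (a). In (b), the basis $\mcw_Y$ is used with probability $1/q\ge q^{-|S|}$. In (c), the blocks of $S$ come last with probability $\binom m{|S|}^{-1}\ge q^{-|S|}$. There is then at most one run, and $P$ is even on it. This proves the claim, and shows that (b) and (c) are unbiased.

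\textit{The second moment.} The quantity $\|B\|_\rho^2$ is also an average over the choice of basis. Hence Eqs.~\eqref{eq:crude} and~\eqref{eq:fine} hold in all three protocols. In (b), the contribution of $\mcw_Y$ is absorbed in the error term of Eq.~\eqref{eq:fine}.

Since $\mcm(\id)=\id$, the identity component of $A$ is estimated exactly. We may therefore assume $A=A_0$ and $\|A\|_2=1$. Write
\begin{equation*}
\mcm^{-1}(A)=\frac d2A_{[\varnothing]}+R+\sum_{S\ne\varnothing}\mcm^{-1}(A_{[S]}).
\end{equation*}
By Eq.~\eqref{eq:mu0}, $R=R_{[\varnothing]}$ has $\|R\|_2=\mco(\delta d)$, so $\|R\|_\rho=\mco(\delta)$. For $S\ne\varnothing$, Eq.~\eqref{eq:muS} gives $\|\mcm^{-1}(A_{[S]})\|_2\le2q^{3|S|}d/d_S$. This includes case (a), because the pseudo-inverse discards the strings with $\mu_P=0$. Using Eq.~\eqref{eq:crude} and $d_S\ge q^{8|S|}$, we obtain
\begin{equation*}
\sum_{S\ne\varnothing}\|\mcm^{-1}(A_{[S]})\|_\rho\le\mco(1)\sum_{S\ne\varnothing}q^{3|S|}d_S^{-1/2}\le\mco(1)\big((1+1/q)^m-1\big)=\mco(\delta).
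\end{equation*}
The triangle inequality for $\|\cdot\|_\rho$ and Eq.~\eqref{eq:fine} now yield
\begin{equation}\label{eq:second}
\mbe[\hat a^2]=\tfrac12\|A_{[\varnothing]}\|_2^2+2\Tr[\rho A_{[\varnothing]}^2]+\mco(\delta).
\end{equation}

\textit{The bias and the variance.} By Eq.~\eqref{eq:small}, every $B$ with $B_{[\varnothing]}=0$ and $\|B\|_2\le1$ satisfies
\begin{equation*}
\|B\|_\infty\le(1+q^{-4})^m-1=\mco(\delta).
\end{equation*}
Applied to the part of $A$ on strings with $\mu_P=0$, this gives $\mbe[\hat a]=\Tr[\rho A]+\mco(\delta)$. Applied to $A-A_{[\varnothing]}$, it gives $\Tr[\rho A_{[\varnothing]}^2]=\Tr[\rho A^2]+\mco(\delta)$. Since $\|A_{[\varnothing]}\|_2\le1$ and $1/d\le\delta$,
\begin{equation*}
\Var[\hat a]\le\tfrac12+2\Tr[\rho A^2]-\Tr[\rho A]^2+\mco(\delta)=V_{\rm O}+\mco(\delta).
\end{equation*}
Finally, $V_{\rm O}\ge1/3$ by Eq.~\eqref{eq:range}, and $\delta\le\epsilon/K$. A sufficiently large absolute constant $K$ gives the stated bounds.
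\end{proof}

The simpler estimator $\Tr[A]/d+\frac d2\Tr[A_{[\varnothing]}\psi]$ also has the guarantees in (a). With the normalization above, its second moment is given by Eq.~\eqref{eq:second}, and its mean is $\Tr[\rho A]+\mco(\delta)$ by Eq.~\eqref{eq:mu0} and the bound on $\|A-A_{[\varnothing]}\|_\infty$. The map $A\mapsto A_{[\varnothing]}$ acts block by block. Each snapshot is a matrix product state over the blocks, with bond dimension $q$ and site dimension at most $q^{16}$. If $A$ is a matrix product operator, this estimator can therefore be evaluated in time polynomial in $n/\epsilon$ and the bond dimension of $A$.

\unitary*

\begin{proof}
By Proposition~\ref{prop:channel}, strings of either parity have $\mu_P=(1+\mco(\delta))/d$ when $S=\varnothing$, and satisfy Eq.~\eqref{eq:muS} otherwise. The estimator is thus unbiased. Repeat the preceding proof with leading term $dA_{[\varnothing]}$, and with Eq.~\eqref{eq:fineY} in place of Eq.~\eqref{eq:fine}. This gives $\Var[\hat a]\le V_{\rm U}+\mco(\delta)\|A_0\|_2^2$, and Eq.~\eqref{eq:range} completes the proof.
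\end{proof}

We now treat the local protocol.

\sos*

\begin{proof}
On one qubit the measurement has four effects $\Pi/2$, where $\Pi$ is an eigenprojector of $X$ or $Z$. Let $f_\Pi(P)$ be the estimate of $P\in\{I,X,Z\}$. It equals $1$ for $P=I$, twice the observed eigenvalue for the measured Pauli, and $0$ for the other one~\cite{real}. Put
\begin{equation*}
\Gamma(P,Q)=\tfrac12\sum_\Pi f_\Pi(P)f_\Pi(Q)\,\Pi .
\end{equation*}
This is symmetric in $P$ and $Q$, with $\Gamma(I,P)=P$, $\Gamma(X,X)=\Gamma(Z,Z)=2I$ and $\Gamma(X,Z)=0$. We also have $\Delta(I)=0$, $\Delta(X)=X$ and $\Delta(Z)=-Z$. In all cases, therefore,
\begin{equation*}
\Gamma(P,Q)=PQ+\Delta(P)\Delta(Q).
\end{equation*}
Both the measurement and the estimates factorize over qubits. For $A=\sum_Pa_PP$, expanding the tensor product gives
\begin{equation*}
\mbe[\hat a^2]=\sum_{P,Q}a_Pa_Q\Tr\Big[\rho\bigotimes_j\Gamma(P_j,Q_j)\Big]=\sum_J\sum_{P,Q}a_Pa_Q\Tr[\rho\,\Delta_J(P)\Delta_J(Q)]=\sum_J\Tr[\rho\,\Delta_J(A)^2].\qedhere
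\end{equation*}
\end{proof}

\local*

\begin{proof}
We have $\Delta_J(A)=0$ unless $J$ is one of the $2^k$ subsets of the support of $A$. Each $\Delta_j$ is half the difference of two unitary conjugations, so $\|\Delta_J(A)\|_\infty\le\|A\|_\infty$. The bound follows from Proposition~\ref{prop:sos}. For $A=Z_1\cdots Z_k$ and $\rho=\id/d$, all $2^k$ terms equal $1$ and the mean is zero.
\end{proof}

\ham*

\begin{proof}
Let $t=1/\varphi$, so that $t+t^2=1$. Choose $g_1,\dots,g_n$ independently from $\{I,X,Z\}$ with probabilities $t$, $t^2/2$ and $t^2/2$, and let $g=\bigotimes_jg_j$. Set $\chi(I)=0$, $\chi(X)=\varphi$ and $\chi(Z)=-\varphi$. Each $\chi(g_j)$ has mean $0$ and variance $1$, so the functions $\chi_J(g)=\prod_{j\in J}\chi(g_j)$ are orthonormal.

On one qubit, put $\widetilde I=I$, $\widetilde X=\varphi X$ and $\widetilde Z=\varphi Z$. Checking the three cases gives
\begin{equation*}
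\mbe[g_j\widetilde Pg_j]=P,\qquad\mbe[\chi(g_j)\,g_j\widetilde Pg_j]=\Delta(P).
\end{equation*}
Every string in $A$ has weight $k$, so taking tensor products yields $\Delta_J(A)=\varphi^k\,\mbe[\chi_J(g)\,gAg]$. For a unit vector $\ket v$, apply Bessel's inequality to the vector-valued function $g\mapsto gAg\ket v$:
\begin{equation*}
\sum_J\bra v\Delta_J(A)^2\ket v\le\varphi^{2k}\,\mbe\big\|gAg\ket v\big\|^2\le\varphi^{2k}\|A\|_\infty^2 .
\end{equation*}
Average over the eigenvectors of $\rho$ and apply Proposition~\ref{prop:sos}.
\end{proof}

\section{On the optimality of the depth}

Part (i) below uses independent light cones, as in lower bounds for anticoncentration and designs~\cite{dhb,shh}. Part (ii) is a single-copy form of the light-cone obstruction to orthogonal designs~\cite{shh,glue,nogo}. Part (iii) combines a Cram\'er--Rao inequality with a bound on entanglement.

\lowerb*

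\begin{proof}[Proof of (i)]
Let $b=2T+2$, $D=2^b$ and $r=\lfloor(n-1)/b\rfloor$. Choose $r$ disjoint intervals of $b$ qubits that avoid the last qubit. Let $\ket\alpha$ and $\ket\beta$ be products of independent, uniformly random real unit vectors on these intervals. Put all other qubits in $\ket0$, except that the last qubit of $\ket\beta$ is in $\ket1$. The two vectors are then orthogonal.

Fix a circuit $U$. For each interval, consider the event that its two central qubits both read $0$. Pulled back through $U$, this event is a projector $\Pi$ of rank $D/4$ on the interval. Its probability in a real unit vector $\ket v$ is $p=\frac14+\bra vB\ket v$, where $B=\frac12(\Pi+\Pi^\T)-\frac14\id$ is real, symmetric and traceless. Since $\Tr[\Pi\Pi^\T]\ge0$, we have $\|B\|_2^2\ge D/8-D/16=D/16$. The fourth moments of the uniform measure on the sphere give
\begin{equation*}
\Var_v[p]=\frac{2\|B\|_2^2}{D(D+2)}\ge\frac1{8(D+2)}.
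\end{equation*}

Recall that the Bhattacharyya coefficient $\sum_w\sqrt{p_wp'_w}$ of two distributions multiplies over products and cannot decrease under coarse graining. For two coins with biases $p$ and $p'$, it is at most $1-(p-p')^2/2$. The $r$ events above are independent under $\ket\alpha$, and also under $\ket\beta$. Averaging over these vectors and over $U$, we find a fixed choice of them for which
\begin{equation}\label{eq:bc}
\theta:=\mbe_U\sum_w|\bra wU\ket\alpha|\,|\bra wU\ket\beta|\le\exp\left(-\frac r{8(D+2)}\right).
\end{equation}

Take $A=\ketbra\alpha\beta+\ketbra\beta\alpha$, which is real and traceless with $\|A\|_2^2=2$. Its expectation in $(\ket\alpha\pm\ket\beta)/\sqrt2$ is $\pm1$. The two density matrices differ by $A$, so the corresponding laws $p_\pm$ of $(U,w)$ satisfy $\|p_+-p_-\|_1\le2\theta$. By the bias bound, the two means of $\hat a$ differ by at least $2-\sqrt2>1/2$. By the bias and variance bounds and Eq.~\eqref{eq:range}, each second moment is at most $11$. Cauchy--Schwarz gives
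\begin{equation*}
\tfrac14\le(\mbe_+[\hat a]-\mbe_-[\hat a])^2\le\|p_+-p_-\|_1\big(\mbe_+[\hat a^2]+\mbe_-[\hat a^2]\big)\le44\,\theta .
\end{equation*}
Equation~\eqref{eq:bc} now forces $r=\mco(D)$, and hence $n\le b(r+1)=\mco((T+1)4^T)$.
\end{proof}

\begin{proof}[Proof of (ii)]
We may assume $n\ge2T+2$. Consider the real traceless observable
\begin{equation*}
A=Y\otimes I^{\otimes2T}\otimes Y\otimes\ketbra0^{\otimes(n-2T-2)},\qquad\|A\|_2=2^{T+1}.
\end{equation*}
It is the product of $Y_1$ and an antisymmetric operator on qubits $2T+2,\dots,n$. A real circuit of depth $T$ maps these factors to antisymmetric operators on qubits $1,\dots,T+1$ and $T+2,\dots,n$. Antisymmetric matrices have zero diagonal, and so does the tensor product $UAU^\T$.

The states $\rho_\pm=(A^2\pm A)/\Tr[A^2]$ therefore give the same outcome law, whereas $\Tr[\rho_\pm A]=\pm1$. The bias is at least $1$ on one of them, so $\epsilon\,2^{T+1}\ge1$.
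\end{proof}

\begin{proof}[Proof of (iii)]
We may assume $b:=2T+1\le n$. For each Pauli string, define $\nu_P=\frac1d\mbe_U\sum_w\Tr[P\psi]^2$. The snapshots are pure, so $\sum_P\nu_P=d$.

Let $P\ne\id$ be even, with estimator $\hat p$. Its mean is $0$ in the state $\id/d$ and $1$ in the state $(\id+P)/d$. At $\rho=\id/d$ we have $V_{\rm O}=(d+2)/2$. Cauchy--Schwarz gives
\begin{equation}\label{eq:cr}
1=\Big(\frac1d\mbe_U\sum_w\Tr[P\psi]\,\hat p\Big)^2\le\nu_P\,\Var_{\id/d}[\hat p]\le\nu_P\,(1+\epsilon)\frac{d+2}2 .
\end{equation}

Put $x=2^{-b}$. At most $T$ gates cross the cut after qubit $b$, so each snapshot has Schmidt rank at most $4^T$ across it. Its reduced state on the last $n-b$ qubits then has purity at least $4^{-T}=2x$. Consequently, the strings that are the identity on the first $b$ qubits contribute at least $xd\cdot2x$ to $\sum_P\nu_P$.

The number of even strings that are not the identity on these qubits is
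\begin{equation*}
\tfrac12d(d+1)-\tfrac12xd(xd+1)\ge\tfrac12(1-x^2)d^2 .
\end{equation*}
Applying Eq.~\eqref{eq:cr} to each of them and dividing by $d$, we obtain
\begin{equation*}
1\ge2x^2+\frac{(1-x^2)\,d}{(1+\epsilon)(d+2)}\ge1+x^2-\epsilon-\frac2d .
\end{equation*}
Thus $16^{-T}/4=x^2\le3\max\{\epsilon,2^{-n}\}$, which implies the claim.
\end{proof}

\end{document}
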